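\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\msb}{\mathrm{top}}

\title{Learning Modular Gates Is Hard beyond Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination learns any Boolean function of a constant number of linear forms modulo a fixed
prime power, in polynomial time and under every input distribution.
For other fixed moduli, neither an efficient algorithm nor a lower bound from a standard assumption has been available.
We show that prime powers are the exact boundary, assuming that \emph{learning with errors} (LWE) in dimension $n$
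cannot be solved in time $2^{n^\beta}$ for some $\beta>1/3$.
If $m$ is not a prime power, then a \emph{union of three hyperplanes} modulo $m$ cannot be even weakly learned in
polynomial time, whatever hypotheses the learner uses. Neither can a function of two linear forms modulo $m$.
More generally, programs over all direct powers of a finite group are learnable if and only if the group is a $p$-group.
A single linear form is already hard unless $m$ is $12$, $15$, $30$ or twice an odd prime power;
for these moduli we need a learning-with-rounding assumption instead.
The proof splits the LWE modulus into coprime factors and decodes from a constant number of bits about each factor.
A similar splitting shows, for $\beta>2/3$, that the XOR of a parity and a halfspace is hard to learn.
\end{abstract}

\section{Introduction}
Linear algebra is one of the few tools that give polynomial-time PAC learning with no assumption on the inputs.
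Its reach has therefore been studied for a long time.
It handles parities \cite{FS92,HSW92}, submodules of $\Z_m^N$ and integer lattices \cite{HSW92},
counting functions modulo a prime and their disjunctions \cite{BCJ93,CH94},
random linear disequations modulo a prime power \cite{Iva07}, equations with structured noise \cite{AG11},
and programs over $p$-groups \cite{GT09}.

We consider Boolean functions of a few linear forms modulo a fixed integer $m$.
The simplest is the \emph{generalized $\mathrm{MOD}_m$ gate} $x\mapsto g(\ip{w}{x}\bmod m)$.
If $m$ is a power of a prime $p$, such functions are polynomials of constant degree over $\F_p$, and so are learnable.
If $m$ has two prime factors, the label mixes two characteristics and this argument fails.
The question is whether some other algorithm succeeds.
The same gap occurs in the algebraic classification of learnability by Gavald\`a, Tesson and Th\'erien \cite{GTT06,GT09}:
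all nilpotent groups are learnable with membership queries, but without them only $p$-groups are known to be.

One may try to transfer a known hardness result.
This works for groups that are not nilpotent, since they compute arbitrary functions of logarithmically many bits
\cite{BST90}, and juntas are hard under subexponential LWE \cite{Var26}.
However, $\Z_m$ and the other nilpotent groups cannot even compute an AND of unboundedly many bits \cite{BST90}.
One may also turn to cryptography.
Boneh et al.\ \cite{BIPSW18} conjecture that a particular generalized $\mathrm{MOD}_6$ gate is a weak pseudorandom
function, which amounts to assuming the desired hardness.
Chen, Ji and Li \cite{CJL25} derive the hardness of a related alternating-moduli problem from LWE for large moduli,
and leave constant moduli open.

We give a reduction from LWE that works for a constant modulus.
It shows that unions of three hyperplanes modulo $m$, and functions of two linear forms modulo $m$,
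are learnable in polynomial time \emph{if and only if} $m$ is a prime power (Corollary~\ref{cor:dichotomy}).
By contrast, one hyperplane is learnable for every $m$ \cite{HSW92}.
The reduction also classifies all finite groups up to direct powers, and it applies to a single generalized gate
for moduli such as $20$ and $21$.
With $r$ prime factors, constant-size unions of hyperplanes require time $\exp((\ln N)^{r-o(1)})$ on $N$ variables
if LWE requires time $2^{n^{1-o(1)}}$ (Theorem~\ref{thm:main}).
To our knowledge, these are the first lower bounds for improper learning of these classes from a standard assumption.

The idea is to take an LWE modulus $q=q_1q_2$, where $q_1$ and $q_2$ are powers of different primes, both close to $\sqrt q$.
The phase $\ip{a}{s}/q$ is then a sum of two shares on the circle.
A constant number of bits about each share tells whether the sum is near $0$ or near $1/2$.
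Each bit has degree $O(\sqrt q)$ in its own characteristic, and this is small enough to linearize without breaking LWE.
The square-root saving from two primes is due to Barrington, Beigel and Rudich \cite{BBR94},
who used it to represent OR modulo $6$; see also \cite{Gro00}.
Deriving hardness of learning from a decryption function goes back to \cite{KV94}, and for lattices to \cite{KS09}.
Paying for a large feature expansion with subexponential hardness follows \cite{DKMR22,Tie24}.

Lastly, we treat the single gates that this reduction misses, including $m=6$, under a different assumption,
and we show that one of the two characteristics can be replaced by the real numbers.

\section{Review of learning modulo prime powers}
\label{sec:review}
Let $G$ be a fixed nontrivial finite group. A \emph{$G$-gate} is a function on $\{0,1\}^N$ of the form
\begin{align*}
f(x)=g\big(w_1^{x_1}w_2^{x_2}\cdots w_N^{x_N}\big),\qquad w_1,\dots,w_N\in G,\quad g:G\to\{0,1\}.
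\end{align*}
Thus $\Z_m$-gates are the generalized $\mathrm{MOD}_m$ gates, and $\Z_m^k$-gates are the Boolean functions of $k$ linear forms modulo $m$.
A \emph{hyperplane modulo $m$} is a set $\{x:\ip{w}{x}\equiv0\pmod m\}$.
We identify sets with their indicators, so a union of $k$ hyperplanes is a $\Z_m^k$-gate.

A \emph{program over $G$} of length $\ell$ multiplies $\ell$ group elements, each selected by one input bit,
and applies $g$ to the product.
Every gate is a program, and every program is a gate on $\ell$ copies of the list of literals.
Hence the two models are equivalent for polynomial-time learning.

A class is \emph{weakly learnable in time $T(N)$} if there is a randomized algorithm with the following property.
For every $f$ in the class and every distribution on $\{0,1\}^N$, given independent examples $(x,f(x))$,
it runs for at most $T(N)$ steps and, with probability at least $2/3$, outputs a circuit of error at most $1/2-1/T(N)$.
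We write
\begin{align*}
T_\kappa(N)=\big\lceil\exp\big((\ln N)^\kappa\big)\big\rceil .
\end{align*}
Ruling out time $T_\kappa$ for some $\kappa>1$ rules out polynomial-time PAC learning,
and therefore also polynomial-time learning from equivalence queries \cite{Ang88}.

The positive side of our classification is known (see \cite{GT09}). We recall its proof.

\begin{theorem}\label{thm:pgroup}
If $G$ is a $p$-group, then $G$-gates are PAC learnable in polynomial time.
\end{theorem}

\begin{proof}
Let $J$ be the ideal of the group algebra $\F_p[G]$ spanned by the elements $u-1$, $u\in G$.
For a $p$-group this ideal is nilpotent, so $J^{|G|}=0$ by counting dimensions. Therefore
\begin{align*}
\prod_{i=1}^N w_i^{x_i}=\prod_{i=1}^N\big(1+x_i(w_i-1)\big)
=\sum_{|I|<|G|}\Big(\prod_{i\in I}x_i\Big)\prod_{i\in I}(w_i-1).
\end{align*}
Applying the linear extension of $g$ shows that $f$ is a polynomial over $\F_p$ of degree less than $|G|$.
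Gaussian elimination finds such a polynomial consistent with the sample.
There are at most $p^{(N+1)^{|G|}}$ of them, so polynomially many examples suffice by a union bound.
\end{proof}

\section{Decoding LWE with a fixed modulus}
\label{sec:decoding}
This section states our assumption and shows how a fixed group can decode LWE samples of growing modulus.

Let $\T=\mathbb{R}/\Z$, with representatives in $[0,1)$, and let $\|t\|$ be the distance from $t$ to the nearest integer.
An LWE sample with secret $s\in\Z_q^n$ is a pair $(a,b)\in\Z_q^n\times\T$, where $a$ is uniform and
\begin{align*}
b=\theta+\frac{e}{q}\bmod 1,\qquad \theta=\frac{\ip{a}{s}}{q}\bmod1.
\end{align*}
Here $e$ is an independent centered Gaussian of variance $n$. For $0<\beta<1$, we consider the following statement.

\begin{quote}
\textbf{Assumption $\LWE(\beta)$.}
Let $q=q(n)$ be any efficiently computable, polynomially bounded modulus.
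No algorithm running in time $2^{n^\beta}$ distinguishes independent LWE samples with a common uniform secret
from uniform samples, with advantage at least $1/2$ for all large $n$.
\end{quote}

The algorithm may draw as many samples as its time permits.
Subexponential LWE is commonly assumed for every $\beta<1$ (e.g., \cite{DKMR22}).
It is supported by quantum reductions from worst-case lattice problems with polynomial approximation factors,
which cover the decision problem for every modulus \cite{Reg09,PRS17}.

For $1\le D<n$, define a Boolean feature map on $\Z_q^n$ by
\begin{align}
\label{eq:features}
\Phi_D(a)=\big(\one[a_I=v]\big)_{I\subseteq[n],\ |I|=D,\ v\in\Z_q^I}.
\end{align}
Its length is between $n$ and $(nq)^D$.
Every function of at most $D$ coordinates of $a$, with values in any commutative ring, is a linear form in $\Phi_D(a)$.
We need a standard degree bound for functions of prime-power period, of the kind used in \cite{BBR94}
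(a proof is in Appendix~\ref{app:lift}).

\begin{lemma}\label{lem:lift}
Let $Q$ be a power of a prime $p$, let $c\ge1$ be an integer, and let $cQ\le D<n$.
For any functions $t_1,\dots,t_n:\Z_q\to\Z_Q$ and $h:\Z_Q\to\Z_{p^c}$, there is an integer vector $w$ such that
\begin{align*}
h\big(t_1(a_1)+\dots+t_n(a_n)\big)\equiv\ip{w}{\Phi_D(a)}\pmod{p^c}\qquad\text{for all }a\in\Z_q^n.
\end{align*}
\end{lemma}

Now let $p_1,\dots,p_r$ be distinct primes, let $q_j$ be a power of $p_j$, and let $q=q_1\cdots q_r$.
The numbers $q/q_j$ have greatest common divisor $1$, so there are integers $\lambda_j$ with $\sum_j\lambda_j/q_j=1/q$.
This splits the phase into \emph{shares}:
\begin{align}
\label{eq:shares}
\theta=\theta_1+\dots+\theta_r\bmod1,\qquad \theta_j=\frac{\lambda_j\ip{a}{s}}{q_j}\bmod1.
\end{align}
The share $\theta_j$ depends only on $\sum_ia_is_i\bmod q_j$.
As a result, $D$ has to be of order $\max_jq_j$ rather than $q$.

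\begin{theorem}\label{thm:represent}
Let $c\ge1$ be an integer with $c\max_jq_j\le D<n$, and fix $s\in\Z_q^n$.
\begin{enumerate}
\item[(a)] Suppose that $p_1\cdots p_r$ divides $m$, and let $E\subseteq\T^r$ be a union of $k$ product sets.
Then some union $f$ of $k$ hyperplanes modulo $m$ satisfies
$f(\Phi_D(a))=\one[(\theta_1,\dots,\theta_r)\in E]$ for all $a$.
\item[(b)] Suppose that $G$ has subgroups $P_j$ of order $p_j^{c_j}$, $1\le c_j\le c$, such that the multiplication map
$P_1\times\dots\times P_r\to G$ is injective.
Then for all maps $\alpha_j:\T\to P_j$ and $g:\prod_jP_j\to\{0,1\}$, some $G$-gate $f$ on $|G|$ copies of $\Phi_D(a)$ satisfies
\begin{align*}
f\big(\Phi_D(a),\dots,\Phi_D(a)\big)=g\big(\alpha_1(\theta_1),\dots,\alpha_r(\theta_r)\big)\qquad\text{for all }a.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) It suffices to treat one product set $E_1\times\dots\times E_r$.
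Lemma~\ref{lem:lift} gives integer vectors $w^j$ with $\ip{w^j}{\Phi_D(a)}\equiv\one[\theta_j\notin E_j]\pmod{p_j}$.
For $w=\sum_j(m/p_j)w^j$, we get
\begin{align*}
\ip{w}{\Phi_D(a)}\equiv\sum_{j=1}^r\frac{m}{p_j}\one[\theta_j\notin E_j]\pmod m.
\end{align*}
The elements $m/p_j$ have distinct prime orders in $\Z_m$. So the sum vanishes exactly when $\theta_j\in E_j$ for all $j$.

(b) For each $j$ and each $u\in P_j$, Lemma~\ref{lem:lift} gives an integer vector $w$ with
$\ip{w}{\Phi_D(a)}\equiv\one[\alpha_j(\theta_j)=u]\pmod{|P_j|}$.
Reserve one copy of $\Phi_D(a)$ for the pair $(j,u)$, and give its $i$th coordinate the weight $u^{w_i}$.
The product over this copy is $u^{\ip{w}{\Phi_D(a)}}$, which is $u$ if $\alpha_j(\theta_j)=u$ and the identity otherwise.
This uses $\sum_j|P_j|\le|G|$ copies. Order them by $j$, and give identity weights to the unused copies.
The total product is $\alpha_1(\theta_1)\cdots\alpha_r(\theta_r)$.
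By injectivity it determines every factor, and hence the value of $g$.
\end{proof}

The injectivity in (b) always holds for $r=2$, because $P_1\cap P_2$ is trivial.
It holds for all $r$ if $G$ is nilpotent, because $G$ is then the direct product of its Sylow subgroups.

It remains to see how little must be known about each share.
Say that $(\theta_1,\dots,\theta_r)\in\T^r$ \emph{encodes} $y\in\{0,1\}$ if
\begin{align}
\label{eq:encodes}
\big\|\theta_1+\dots+\theta_r-y/2\big\|<1/16.
\end{align}
A \emph{decoder of size $(K_1,\dots,K_r)$} consists of maps $\alpha_j$ on $\T$, each taking at most $K_j$ values, and a function $g$ with
$g(\alpha_1(\theta_1),\dots,\alpha_r(\theta_r))=y$ whenever \eqref{eq:encodes} holds.
The next lemma is proved in Appendix~\ref{app:decoders}.

\begin{lemma}\label{lem:decoders}
There are decoders of sizes $(3,6)$ and $(4,4)$, and of size $(3r,\dots,3r)$ for every $r\ge2$.
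Moreover, let $k_2=3$ and $k_r=(3r)^r$ for $r\ge3$.
Some union of at most $k_r$ product sets in $\T^r$ contains every point that encodes $1$ and no point that encodes $0$.
\end{lemma}

These decoders make no errors at all, and their sizes do not depend on $q$.
The first property lets us use a learner that tolerates no noise, and the second keeps the group fixed.

\section{Running time lower bounds}
\label{sec:bounds}
We now turn the representation into hardness of learning.

Consider a testing problem indexed by $n$, in which independent samples are either \emph{uniform} or \emph{planted} with a common random secret $s$.
A \emph{labeling rule} is a map that either discards a sample or turns it into a pair $(x,y)\in\{0,1\}^N\times\{0,1\}$, where $N=N(n)\ge n$.
It must be computable in time $\mathrm{poly}(N)$ without knowing $s$.
We use the usual conversion of a learner into a test, in the following form (see Appendix~\ref{app:test}).

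\begin{lemma}\label{lem:test}
Let $\beta,\rho>0$ and $\kappa>1$ be constants with $(\ln N)^\kappa=o(n^\beta)$.
Suppose that a labeling rule and a class $\mathcal{C}$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] For a uniform sample, conditioned on being kept, $y$ is a fair bit independent of $x$.
\item[(ii)] With probability $1-o(1)$ over $s$, a planted sample is kept with probability at least $\rho$, and some
$f_s\in\mathcal{C}$ satisfies $\Pr[\text{kept and }y\ne f_s(x)]\le2^{-n^\beta}$.
\end{enumerate}
If $\mathcal{C}$ is weakly learnable in time $T_\kappa$, then the testing problem can be solved in time $2^{o(n^\beta)}$ with advantage at least $2/3-o(1)$.
\end{lemma}

Call an integer \emph{exceptional} if it is $12$, $15$, $30$, or twice a power of an odd prime.
Our main theorem is as follows.

\begin{theorem}\label{thm:main}
Assume $\LWE(\beta)$. Let $r\ge2$ and $1<\kappa<2r\beta/(1+\beta)$.
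None of the following classes is weakly learnable in time $T_\kappa$:
\begin{enumerate}
\item[(a)] unions of at most $k_r$ hyperplanes modulo a fixed $m$ with at least $r$ distinct prime factors;
\item[(b)] for $r=2$, $G$-gates, where $|G|$ is neither a prime power nor exceptional;
\item[(c)] $G$-gates, where $G$ is nilpotent and has $r$ Sylow subgroups of order at least $3r$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first choose the primes $p_1,\dots,p_r$.
In (a) take any $r$ prime factors of $m$, and in (c) take the primes of the given Sylow subgroups $P_j$.
In (b), let $K_1<K_2$ be the two largest prime powers in the prime factorization of $|G|$, and let $P_1,P_2$ be Sylow subgroups of these orders.
If $K_1=2$, then $|G|$ is twice an odd prime power.
If $K_1=3$ and $K_2\le5$, then $|G|\in\{12,15,30\}$.
So either $K_1\ge4$, or $K_1=3$ and $K_2\ge7$.
In both (b) and (c), Lemma~\ref{lem:decoders} therefore gives a decoder of size $(|P_1|,\dots,|P_r|)$.

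Next we set the parameters.
Let $L=n^{(1+\beta)/2}\ln n$, let $q_j$ be the least power of $p_j$ with $q_j\ge L^{1/r}$, and let $q=\prod_jq_j$.
Then $L\le q=O(L)$.
Let $D=c\max_jq_j$, where $c=1$ in (a) and $c=\lceil\log_2|G|\rceil$ otherwise. For large $n$ we have $D<n$.

The labeling rule keeps $(a,b)$ if $\|b-y/2\|<1/32$ for some $y\in\{0,1\}$, and uses this $y$ as the label.
The input $x$ is $\Phi_D(a)$ in (a), and $|G|$ copies of $\Phi_D(a)$ otherwise. By \eqref{eq:features},
\begin{align*}
\ln N=O(D\ln n)=O\big(n^{(1+\beta)/(2r)}\ln^2n\big),
\end{align*}
so $(\ln N)^\kappa=o(n^\beta)$.
Condition (i) of Lemma~\ref{lem:test} holds, because a uniform $b$ is independent of $a$ and the two arcs have the same length.

To check (ii), fix any $s$.
The phase $\theta$ is uniform on a finite subgroup of $\T$, so it lies in $[0,1/64)$ with probability at least $1/64$.
Independently, $|e|<q/64$ with probability at least $1/2$ for large $n$.
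Hence a sample is kept with probability at least $1/128$.
If a sample is kept and $|e|<q/32$, then the shares \eqref{eq:shares} encode its label.
By Lemma~\ref{lem:decoders} and Theorem~\ref{thm:represent}, a single function $f_s$ in the class satisfies $f_s(x)=y$ on all such samples.
The remaining samples have probability at most
\begin{align*}
\Pr\big[|e|\ge q/32\big]\le2\exp\Big(-\frac{q^2}{2048\,n}\Big)\le2\exp\Big(-\frac{n^\beta\ln^2n}{2048}\Big)\le2^{-n^\beta}
\end{align*}
for large $n$. By Lemma~\ref{lem:test}, a weak learner would contradict $\LWE(\beta)$.
\end{proof}

The range of $\kappa$ is nonempty as soon as $\beta>1/(2r-1)$.
So $\LWE(\beta)$ for \emph{any} $\beta>0$ makes a single generalized gate hard for some fixed modulus.
At the other end, if $\LWE(\beta)$ holds for all $\beta<1$, then every $\kappa<r$ is ruled out.
The case $r=2$ gives the classification.

\begin{corollary}\label{cor:dichotomy}
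Assume $\LWE(\beta)$ for some $\beta>1/3$. Fix $m\ge2$ and a nontrivial finite group $G$.
\begin{enumerate}
\item[(a)] For fixed $k\ge3$, unions of at most $k$ hyperplanes modulo $m$ are PAC learnable in polynomial time if and only if $m$ is a prime power.
\item[(b)] For fixed $k\ge2$, $G^k$-gates are PAC learnable in polynomial time if and only if $|G|$ is a prime power.
The same holds for $k=1$ if $|G|$ is not exceptional.
\end{enumerate}
\end{corollary}

\begin{proof}
The algorithms come from Theorem~\ref{thm:pgroup}, applied to $\Z_m^k$ and $G^k$.
The lower bounds come from Theorem~\ref{thm:main} with $r=2$.
Note that $|G|^k$ is not exceptional when $k\ge2$, since every exceptional number has a prime factor of multiplicity one.
\end{proof}

A $G$-gate is also an automaton with state set $G$ that reads the list of indices $i$ with $x_i=1$.
Taking $G=\Z_{20}$, we see that automata with $20$ states over a growing alphabet are hard to learn,
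even when all letters act as commuting permutations.

\section{Other ways of splitting the phase}
\label{sec:extensions}
We give two further results, which use different decompositions of $\theta$.

\subsection{Exceptional orders}
Theorem~\ref{thm:main} does not cover a single $\Z_6$-gate, and a better decoder cannot help, since none of size $(2,K)$ exists.
Indeed, for each $t$ the map $g(\cdot,\alpha_2(t))$ would take both values on the two symbols of $\alpha_1$, and so be injective.
Then $\alpha_1$ would be constant on the arc of radius $1/16$ around $-t$.
As $t$ is arbitrary, $\alpha_1$ would be constant on $\T$, which is a contradiction.

We can cover the exceptional orders by using \emph{learning with rounding} \cite{BPR12}.
For primes $p<p'$, let $Q$ be the least power of $p'$ with $Q\ge\sqrt n$, and let $q=pQ$.
Assumption $\mathrm{LWR}(p,p')$ says that no algorithm running in time $2^{n^{2/3}}$ distinguishes samples
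$(a,\lfloor p\theta\rfloor)$ with a common uniform secret from uniform samples in $\Z_q^n\times\Z_p$,
with advantage at least $1/2$ for all large $n$.
The regime $q/p\ge\sqrt n$ was proposed in \cite{BPR12}, but the usual reduction from LWE does not apply to it \cite{NR23}.
The next theorem is thus weaker evidence than Theorem~\ref{thm:main}.
Its splitting identity generalizes one observed modulo $6$ in \cite{BIPSW18}.

\begin{theorem}\label{thm:lwr}
Let $p<p'$ be primes dividing $|G|$, and assume $\mathrm{LWR}(p,p')$.
Then $G$-gates are not weakly learnable in time $T_\kappa$ for any $1<\kappa<4/3$.
\end{theorem}

\begin{proof}
Use \eqref{eq:shares} with $q_1=p$ and $q_2=Q$. Since $p\theta_1$ is an integer,
\begin{align*}
\lfloor p\theta\rfloor\equiv\lfloor p\theta_1\rfloor+\lfloor p\theta_2\rfloor\pmod p.
\end{align*}
Each term on the right takes at most $p$ values, and $G$ has subgroups of orders $p$ and $p'$.
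By Theorem~\ref{thm:represent}(b) with $c=1$ and $D=Q$, the function $\one[\lfloor p\theta\rfloor=1]$ is a $G$-gate on $|G|$ copies of $\Phi_D(a)$.
Let $x$ consist of these copies. Keep a sample if its second component is $0$ or $1$, and use that component as the label.
Condition (i) of Lemma~\ref{lem:test} is clear.
Condition (ii) holds with no errors and with $\rho=1/p$, since $\theta$ is uniform on a finite subgroup of $\T$.
As $\ln N=O(\sqrt n\ln n)$, the lemma applies with $\beta=2/3$.
\end{proof}

\subsection{A parity and a halfspace}
Linear programming learns halfspaces under every distribution, just as Gaussian elimination learns parities.
The XOR of a parity and a majority is a long-standing candidate hard function \cite{BFKL93},
and its pseudorandomness is used as an assumption in \cite{DV21}.
Splitting $a$ into high and low digits gives distribution-free hardness from LWE (the proof is in Appendix~\ref{app:halfspace}).

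\begin{theorem}\label{thm:halfspace}
Assume $\LWE(\beta)$ with $\beta>2/3$, and let $1<\kappa<4\beta/(2+\beta)$. The functions
\begin{align*}
f(x)=\big(\ip{w}{x}\bmod2\big)\oplus\one\big[\ip{v}{x}>0\big],\qquad w,v\in\Z^N,
\end{align*}
are not weakly learnable in time $T_\kappa$, even if the weights are bounded by $\mathrm{poly}(N)$.
\end{theorem}

\section{Conclusions}
Under subexponential LWE, functions of a constant number of linear forms modulo $m$ are efficiently learnable exactly when
$m$ is a prime power, and the corresponding statement holds for all finite groups.
Three hyperplanes or two linear forms are always enough for hardness, and one linear form is enough outside the exceptional moduli.

Two small cases remain open under LWE alone: a single gate of exceptional order, and a union of two hyperplanes.
Our hard input distributions are also far from uniform.
The results therefore do not decide the complexity of random disequations modulo $6$ \cite{Iva07},
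or the security of the constant-modulus candidates of \cite{BIPSW18,CJL25}.

\appendix

\section{Proof of Lemma~\ref{lem:lift}}
\label{app:lift}
Let $S$ be the shift operator $(Sh)(t)=h(t+1)$ on functions $\Z_Q\to\Z_{p^c}$, so that $S^Q=1$.
Since $Q$ is a power of $p$, there is an integer polynomial $U$ with $(X-1)^Q=X^Q-1+pU(X)$. Hence
\begin{align*}
(S-1)^{cQ}=p^cU(S)^c=0.
\end{align*}
Represent $t_i=t_i(a_i)$ by an integer in $\{0,\dots,Q-1\}$.
Each $S^{t_i}-1$ is $S-1$ times a polynomial in $S$, so a product of $cQ$ or more of these operators vanishes. Therefore
\begin{align*}
h(t_1+\dots+t_n)=\Big(\prod_{i=1}^n\big(1+(S^{t_i}-1)\big)h\Big)(0)
=\sum_{|I|<cQ}\Big(\prod_{i\in I}(S^{t_i}-1)h\Big)(0).
\end{align*}
The term indexed by $I$ depends only on $a_I$, and $|I|<D$.
So each term, and thus the sum, is a linear form in $\Phi_D(a)$ over $\Z_{p^c}$. \qed

\section{Proof of Lemma~\ref{lem:decoders}}
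\label{app:decoders}
Throughout, suppose that the shares encode $y$.
If $\|\widehat\theta-\sum_j\theta_j\|\le1/6$, then $\|\widehat\theta-y/2\|<1/6+1/16<1/4$. In that case
\begin{align}
\label{eq:round}
y=\one\big[\|\widehat\theta-1/2\|<1/4\big].
\end{align}

\paragraph{Size $(3,6)$.}
For $i\in\{0,1,2\}$, let $A_i=[i/3,(i+1)/3)$, let $z_i$ be its midpoint, and let $B_i=\{t:\|z_i+t-1/2\|<1/4\}$.
If $\theta_1\in A_i$, then \eqref{eq:round} with $\widehat\theta=z_i+\theta_2$ gives $y=\one[\theta_2\in B_i]$.
Thus $\bigcup_iA_i\times B_i$ is the required union of three product sets.
Also, $y$ is determined by $\alpha_1(\theta_1)=\lfloor3\theta_1\rfloor$ and the triple $\alpha_2(\theta_2)=(\one[\theta_2\in B_i])_{i=0,1,2}$.
For any $t$ the three points $z_i+t$ are equally spaced, so one is within $1/6$ of $1/2$ and one is within $1/6$ of $0$.
The triple is therefore never $(0,0,0)$ or $(1,1,1)$, and $\alpha_2$ takes at most six values.

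\paragraph{Size $(4,4)$.}
Let $\alpha_1=\lfloor4\theta_1\rfloor$ and $\alpha_2=\lfloor4\theta_2+1/2\rfloor\bmod4$.
By \eqref{eq:encodes}, $4\theta_1+4\theta_2+1/2\equiv2y+u\pmod4$ for some $u\in(1/4,3/4)$.
The two floors remove a total $\eta\in[0,2)$, so $\alpha_1+\alpha_2\equiv2y+u-\eta\pmod4$.
Here $u-\eta$ is an integer in $(-7/4,3/4)$, that is, $-1$ or $0$.
So $\alpha_1+\alpha_2\bmod4$ lies in $\{3,0\}$ if $y=0$, and in $\{1,2\}$ if $y=1$.

\paragraph{Size $(3r,\dots,3r)$.}
Let $\alpha_j=\lfloor3r\theta_j\rfloor$ and $\widehat\theta=\sum_j(\alpha_j+1/2)/(3r)$.
Each summand is within $1/(6r)$ of $\theta_j$, so \eqref{eq:round} recovers $y$.
The set on which this decoder outputs $1$ is a union of at most $(3r)^r$ product sets. \qed

\section{Proof of Lemma~\ref{lem:test}}
\label{app:test}
Let $T=T_\kappa(N)$, so that $N\le T=2^{o(n^\beta)}$.
The test draws $T^4$ samples and applies the labeling rule. It rejects if fewer than $T+T^3$ are kept.
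Otherwise it runs the learner for at most $T$ steps on the first $T$ kept examples.
It accepts if the learner outputs a circuit whose empirical error on the next $T^3$ kept examples is at most $1/2-1/(2T)$.
The total time is $\mathrm{poly}(T)=2^{o(n^\beta)}$.

For uniform samples, condition (i) makes the test labels fair bits, independent of the circuit and of the test inputs.
By Hoeffding's inequality, the test accepts with probability at most $e^{-T/2}$.

For planted samples, fix a secret as in (ii).
Enough samples are kept with probability $1-o(1)$, and the kept examples are independent and identically distributed.
Replacing every kept label by $f_s(x)$ changes the run with probability at most $T^42^{-n^\beta}=o(1)$.
After this replacement the learner receives noiseless examples of a function in $\mathcal{C}$.
With probability at least $2/3$, its circuit then has error at most $1/2-1/T$.
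By Hoeffding's inequality, such a circuit is accepted with probability at least $1-e^{-T/2}$.
The advantage is therefore at least $2/3-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:halfspace}}
\label{app:halfspace}
Let $q$ and $Q$ be the least powers of two with $q\ge n^3$ and $Q\ge n^{(2+\beta)/4}$, and let $H=q/Q\ge n^2/2$.
Round $qb$ to the nearest integer $z\in\Z_q$.
For a uniform sample $z$ is uniform. For an LWE sample $z=\ip{a}{s}+e$, where $e$ now denotes the rounded Gaussian.

We first make the secret short, following \cite{ACPS09}.
With probability $1-o(1)$, the first $2n$ samples contain $n$ vectors $a$ that are linearly independent modulo $2$.
Choose them without looking at the values $z$, and let $A$ be the matrix with these rows. It is invertible modulo $q$.
In the planted case their values form a vector $z_0=As+s'$, where $s'$ has independent rounded Gaussian entries.
Replace each later sample $(a,z)$ by
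\begin{align*}
a'=-A^{-\top}a,\qquad z'=z+\ip{a'}{z_0}.
\end{align*}
Uniform samples stay uniform. For planted samples $a'$ is uniform and $z'=\ip{a'}{s'}+e$.
We drop the primes. The secret is now an integer vector $s$ with $\|s\|_2\le2n$, except with probability $o(1)$. Fix such an $s$.

Write $a=Ha^++a^-$ with $a^-\in\{0,\dots,H-1\}^n$, and $z=yq/2+z^-$ with $y\in\{0,1\}$ and $0\le z^-<q/2$.
The labeling rule keeps every sample. It outputs the label $y$ and the input $x=\Phi_D(a,z^-)$,
where $\Phi_D$ acts on $\Z_q^{n+1}$ and $D$ is chosen below.
Condition (i) of Lemma~\ref{lem:test} holds.

For an integer $t$, let $\msb(t)=\one[(t\bmod q)\ge q/2]$.
Define the integer $t=z^--\ip{a^-}{s}+H/2$. For a planted sample,
\begin{align*}
t\equiv H\ip{a^+}{s}-yq/2+(e+H/2)\pmod q.
\end{align*}
Except with probability $e^{-\Omega(n^3)}$, we have $0<e+H/2<H$. Since $H$ divides $q/2$, this implies
\begin{align}
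\label{eq:xor}
y=\msb\big(H\ip{a^+}{s}\big)\oplus\msb(t).
\end{align}
The first term depends only on $\ip{a^+}{s}\bmod Q$.
By Lemma~\ref{lem:lift}, it is a parity of $x$ whenever $Q\le D\le n$.

For the second term, let $R=Hn^{1+\beta/2}\ln n$.
By Hoeffding's inequality, $\ip{a^-}{s}$ is within $R$ of its mean except with probability
\begin{align*}
2\exp\Big(-\frac{2R^2}{H^2(2n)^2}\Big)=2\exp\Big(-\frac{n^\beta\ln^2n}{2}\Big).
\end{align*}
Outside this event, $t$ lies in an interval $J$ of length $2R+q$ that depends only on $s$.
Let $\tau_1,\dots,\tau_d$ be the integers $\tau\in J$ with $\msb(\tau)\ne\msb(\tau-1)$.
They are multiples of $q/2$, so $d\le4R/q+3=O(n^{(2+\beta)/4}\ln n)$.
For one choice of sign, the polynomial
\begin{align*}
\pi(t)=\pm\prod_{i=1}^d(2t-2\tau_i+1)
\end{align*}
satisfies $\msb(t)=\one[\pi(t)>0]$ for all integers $t\in J$.

Set $D=\max\{Q,\lceil4R/q\rceil+3\}$, which does not depend on $s$ and is less than $n$ for large $n$.
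The integer $t$ is a sum of functions of single coordinates of $(a,z^-)$, each bounded by $\mathrm{poly}(n)$.
Expanding the product gives $\pi(t)=\ip{v}{x}$ for an integer vector $v$ with entries of size $n^{O(D)}$.
This is $\mathrm{poly}(N)$, because $N\ge q^D$.

So \eqref{eq:xor} expresses $y$ as a function in the class, except with probability at most $2^{-n^\beta}$ for large $n$.
This is condition (ii).
Finally, $\ln N=O(n^{(2+\beta)/4}\ln^2n)$ gives $(\ln N)^\kappa=o(n^\beta)$.
By Lemma~\ref{lem:test}, a weak learner would contradict $\LWE(\beta)$. \qed

\end{document}
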